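\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large\bf Best orthogonal approximation of Gaussian symmetric tensors\\ and its exact asymptotics for small relative rank or high order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
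\end{center}

\noindent{\bf Abstract:}
Consider a standard Gaussian symmetric tensor of order $d\ge3$ and dimension $n$, and let $p/n\to\alpha\in[0,1]$. We show that its best rank-$p$ orthogonal approximation has squared norm at most $(E_d(\alpha)^2+o(1))np$, where $E_d(\alpha)$ is given by a one-dimensional equilibrium problem. We prove that this value is exact for $\alpha\le\alpha_d$, where $\alpha_d>0$ for every $d\ge3$, and $\alpha_d=1$ for all sufficiently large $d$. The latter case includes approximate orthogonal diagonalization. In the same range, maximizing the trace gives an asymptotically best approximation, and its weights are asymptotically equal.

\section{Introduction}

A tensor of order at least three need not have a best approximation of a given rank. Requiring orthonormal factors restores existence \cite{CS09}, and this constraint arises naturally in Independent Component Analysis \cite{Comon}. Algorithms for the constrained problem are commonly compared on random tensors. They are compared only with each other, since the optimal value is unknown. This paper is about that value.

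\textbf{Notation.}
We write $\St(p,n)$ for the set of matrices $X=[x_1,\dots,x_p]\in\RR^{n\times p}$ with $X^\T X=I$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius (or Euclidean), spectral and nuclear norms. For a set $S$ of indices, $P_S$ is the projection onto the coordinate vectors $e_j$, $j\in S$. Throughout, $\A$ is a standard Gaussian vector in the space of real symmetric tensors of order $d\ge3$ and dimension $n$, with the Frobenius inner product. Thus $\A(x)=\langle\A,x^{\otimes d}\rangle$ has covariance $\langle x,y\rangle^d$. Positive constants $c,C$ may change from line to line, and $o(\cdot)$ refers to $n\to\infty$ with the other parameters fixed, unless stated otherwise.

\textbf{Problem statement.}
The \emph{best rank-$p$ orthogonal approximation} minimizes $\|\A-\sum_{i\le p}\sigma_ix_i^{\otimes d}\|$ over $X\in\St(p,n)$ and $\sigma\in\RR^p$. The optimal weights are $\sigma_i=\A(x_i)$, and the squared error is $\|\A\|^2-\max f$. Here $f$ and the \emph{trace} $g$ are
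\[
f(X)=\sum_{i=1}^p\A(x_i)^2,\qquad g(X)=\sum_{i=1}^p\A(x_i).
\]
We want to find $\max f$ when $p$ is proportional to $n$.

Li, Usevich and Comon \cite{LUC} introduced the Jacobi-type algorithm JLROA, which treats all ranks from $p=1$ to $p=n$ in one scheme, and tested it on random tensors over this whole range. Methods based on the polar decomposition were analyzed in \cite{CS09,HY}. These works concern stationary points. For $p=1$, the optimum is the ground state of the spherical $d$-spin glass, found in \cite{ABC,Subag,ChenSen}; see also \cite{KT} for bounds at finite $n$. Systems of a fixed number of vectors with prescribed overlaps were treated in \cite{PT,Ko}. When $p$ is proportional to $n$, the number of orthogonality constraints is comparable to the number of variables, and we know of no earlier exact result.

For $b\ge0$ and a standard Gaussian $n\times p$ matrix $G$, put
\[
\Omega_{n,p}(b)=\frac1{np}\log\EE\, e^{b\sqrt n\|G\|_*}-\frac{b^2}2 .
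\]
For a probability measure $\nu$ on $(0,\infty)$ and $\alpha\in[0,1]$, put
\begin{gather}
F_\alpha(\nu;b)=\int\Big((1-\alpha)\log x-\frac{(x-b)^2}2\Big)d\nu(x)+\frac\alpha2\iint\log|x^2-y^2|\,d\nu(x)d\nu(y),\notag\\
\Omega_\alpha(b)=c_\alpha+\sup_\nu F_\alpha(\nu;b),\qquad
E_d(\alpha)=\inf_{b>0}\Big(\frac b{2\sqrt d}+\frac{\sqrt d}{b}\,\Omega_\alpha(b)\Big).\label{eq:E}
\end{gather}
Here $c_\alpha=\frac34-\frac\alpha4\log\alpha+\frac{(1-\alpha)^2}{4\alpha}\log(1-\alpha)$, extended by continuity, so that $\Omega_\alpha(0)=0$. The double integral is omitted if $\alpha=0$. The large deviation principle for Wishart matrices \cite{HP} and Varadhan's lemma give $\Omega_{n,p}(b)\to\Omega_\alpha(b)$ when $p/n\to\alpha>0$. Also $\Omega_{n,p}\le\Omega_{n,1}\to\Omega_0$, since $\|G\|_*$ is at most the sum of the column norms.

\begin{theorem}\label{thm:upper}
For all $d\ge3$, $1\le p<n$ and $b>0$,
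\[
\EE\max\sqrt f\le\frac n{n-1}\Big[\sqrt{np}\Big(\frac b{2\sqrt d}+\frac{\sqrt d}b\,\Omega_{n,p}(b)\Big)+\sqrt{2p\log(3n)}\Big].
\]
If $1\le p\le n$ and $p/n\to\alpha\in[0,1]$, then $\max f\le(E_d(\alpha)^2+o(1))np$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:main}
There are numbers $\alpha_d\in(0,1]$ for $d\ge3$, with $\alpha_d=1$ for all $d$ above an absolute constant $d_0$, such that the following holds. If $p/n\to\alpha\in[0,\alpha_d]$, then, in probability,
\[
\frac{\max f}{np}\to E_d(\alpha)^2,\qquad\frac{\max g}{p\sqrt n}\to E_d(\alpha).
\]
Moreover, a maximizer $X$ of $g$ satisfies $p^{-1}\sum_i\big(\A(x_i)/\sqrt n-E_d(\alpha)\big)^2\to0$ in probability.
\end{theorem}

\textbf{Contribution.}
\begin{itemize}
\item We bound the part of a noise tensor that an orthogonal model can capture, for every order and rank.
\item We prove that the bound is asymptotically exact for every order, including $3$ and $4$, at all ranks up to a fixed fraction of $n$.
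\item For all sufficiently high orders, we prove that it is asymptotically exact at every rank, including $p=n$.
\end{itemize}
We do not compute $\alpha_d$ or $d_0$, and for $\alpha>\alpha_d$ we prove only the upper bound. We make no claim that an efficient algorithm reaches the optimum.

The upper bound is a one-step replica symmetry breaking bound in the sense of Guerra \cite{Guerra}. We obtain it from the comparison inequality for the Wills functional \cite{Vitale,Mourtada}. For the lower bound, we count stationary points by the Kac--Rice formula, as in \cite{ABC,Subag}, and show that a conditioned stationary point has few competitors. The idea of using interpolation bounds in the conditioned model for this purpose is from Huang and Sellke \cite{HS}. The new difficulty is that a competitor can share any subset of its columns with the conditioned point.

\textbf{Organization.}
Section 2 gives the geometric facts we need. Section 3 studies a linear model and proves Theorem \ref{thm:upper}. Section 4 reduces Theorem \ref{thm:main} to an estimate on competitors, which is proved in Section 5 for high orders and in Section 6 for small relative rank. Section 7 evaluates the limit.

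\section{Geometric properties}

\subsection{A contraction property}

\begin{lemma}\label{lem:lip}
For $d\ge3$, $X,Y\in\St(p,n)$ and $w\in\RR^p$,
\[
\Big\|\sum_iw_i(x_i^{\otimes d}-y_i^{\otimes d})\Big\|^2\le d\sum_iw_i^2\|x_i-y_i\|^2 .
\]
\end{lemma}

\begin{proof}
Let $R=X^\T Y$ and $r_i=R_{ii}$. The right side minus the left side is
\begin{equation}\label{eq:diff}
2\sum_iw_i^2\big(r_i^d-1+d(1-r_i)\big)+2\sum_{i\ne j}w_iw_jR_{ij}^d .
\end{equation}
The bracket is nondecreasing in $d$. For $d=4$ it equals $(1-r_i)^2(r_i^2+2r_i+3)\ge(1-r_i^2)^2$. If $d\ge4$, the off-diagonal sums of $|R_{ij}|^d$ in row $i$ and in column $i$ are each at most $(1-r_i^2)^2$. So \eqref{eq:diff} is nonnegative.

If $d=3$, put $M=(X+Y)/2$, $V=(X-Y)/2$, $P=V^\T V$ and $K=M^\T V$. Then $K$ is skew-symmetric, $M^\T M=I-P$ and $R=I-2P-2K$. Hence \eqref{eq:diff} equals
\[
24\sum_iw_i^2P_{ii}^2-16\sum_{i,j}w_iw_j(P_{ij}^3+3P_{ij}K_{ij}^2)
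=72\Big\|\Sym\sum_iw_i\,m_i\otimes v_i\otimes v_i\Big\|^2+8\Big\|\sum_iw_iv_i^{\otimes3}\Big\|^2.\qedhere
\]
\end{proof}

\subsection{Riemannian Hessian and polar coordinates}

The tangent space at $X_0=[e_1,\dots,e_p]$ consists of the matrices $V$ whose top $p\times p$ block is skew-symmetric. For symmetric $\Lambda$ with eigenvalues $\lambda_i$, the quadratic form $D_\Lambda(V)=\tr(V\Lambda V^\T)$ on this space has determinant
\[
J(\Lambda)=(\det\Lambda)^{n-p}\prod_{i<j}\frac{\lambda_i+\lambda_j}2 .
\]
Both factors are determinants of forms that are linear in $\Lambda$, so both are log-concave on $\Lambda\succ0$. The matrix $H(\Lambda)=\nabla\log J(\Lambda)$ commutes with $\Lambda$ and has eigenvalues
\begin{equation}\label{eq:H}
h_i=\frac{n-p}{\lambda_i}+\sum_{j\ne i}\frac1{\lambda_i+\lambda_j}.
\end{equation}
The point $X_0$ is stationary for $g$ if and only if $\nabla g(X_0)=X_0\Lambda$ with $\Lambda$ symmetric. The Riemannian Hessian is then $\sum_i\nabla^2\A(e_i)[v_i,v_i]-D_\Lambda(V)$.

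In the polar decomposition $G=U\Lambda$ of a standard Gaussian matrix, $U$ is uniform on $\St(p,n)$ and independent of $\Lambda$. If $\gamma$ is the standard Gaussian density on symmetric matrices, then $\Lambda\succ0$ has density
\begin{equation}\label{eq:polar}
\mathrm{vol}(\St(p,n))\,(2\pi)^{-\dim\St(p,n)/2}\,J(\Lambda)\gamma(\Lambda).
\end{equation}

\section{The linear model and the upper bound}

\subsection{Proof of Theorem \ref{thm:upper}}

The first lemma is the comparison inequality of \cite{Mourtada} with a deterministic term added. We include its short proof.

\begin{lemma}\label{lem:comp}
Let $\xi,\zeta$ be continuous centered Gaussian processes on a compact set $T$ with $\Var(\xi_t-\xi_{t'})\le\Var(\zeta_t-\zeta_{t'})$ for all $t,t'$. For continuous $\phi$,
\[
\EE\exp\max_t\big(\xi_t-\tfrac12\Var\xi_t+\phi(t)\big)\le\EE\exp\max_t\big(\zeta_t-\tfrac12\Var\zeta_t+\phi(t)\big).
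\]
If $T$ is finite and the hypothesis holds up to an additive error $2v$, the conclusion holds up to a factor $\exp(v/2+\sqrt{2v\log|T|})$.
\end{lemma}

\begin{proof}
We may take $T$ finite and the processes independent. Let $\Phi(x)=(\sum_te^{\beta x_t})^{1/\beta}$ with $\beta>1$. Then $\sum_{t'}\partial_{tt'}\Phi=\partial_t\Phi$, and $\partial_{tt'}\Phi\le0$ for $t\ne t'$. Evaluate $\Phi$ at $\sqrt u\,\zeta+\sqrt{1-u}\,\xi$, minus half its variance, plus $\phi$. Gaussian integration by parts gives
\[
\frac d{du}\EE\Phi=-\frac14\sum_{t\ne t'}\big(\Var(\zeta_t-\zeta_{t'})-\Var(\xi_t-\xi_{t'})\big)\EE\,\partial_{tt'}\Phi\ge0 .
\]
Let $\beta\to\infty$. For the last claim, add independent $N(0,v)$ variables to the $\zeta_t$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $p<n$ and $t>0$. Among diagonal matrices $\Sigma\succeq0$ with trace $p$, the function $\Phi(\Sigma)=\EE\exp(t\|G\Sigma^{1/2}\|_*)$ is largest at $\Sigma=I$.
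\end{lemma}

\begin{proof}
Let $\Sigma=\mathrm{diag}(\sigma_i)$ be a maximizer. All $\sigma_i$ are positive, since moving mass $\eps$ to a zero entry gains order $\sqrt\eps$ and loses $O(\eps)$. Write $G\Sigma^{1/2}=U\Lambda$, and let $\langle\cdot\rangle$ be the average for the density proportional to $J(\Lambda)\exp(t\tr\Lambda-\frac12\tr\Lambda^2\Sigma^{-1})$. Since $J$ vanishes on the boundary of the cone $\Lambda\succ0$, integration by parts in $\Lambda_{ii}$ gives
\[
\frac{\partial\log\Phi}{\partial\sigma_i}=\frac{t\langle\Lambda_{ii}\rangle}{2\sigma_i}=\frac t2\big(t+\langle H_{ii}\rangle\big).
\]
So $\langle H_{ii}\rangle$ does not depend on $i$. The measure $J(\Lambda)e^{t\tr\Lambda}d\Lambda$ is invariant under conjugation by a Givens rotation in the plane $(i,j)$. Differentiating in the angle gives
\[
\langle H_{jj}-H_{ii}\rangle=(\sigma_i^{-1}-\sigma_j^{-1})\langle H_{ij}(\Lambda^2)_{ij}\rangle .
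\]
Suppose that $\Sigma\ne I$, and let $P$ project onto one of its eigenspaces. The last identity shows that $\tr(PH(I-P)\Lambda^2)$ has average zero. In an eigenbasis of $\Lambda$, this trace equals $\sum_{i<j}(h_i-h_j)(\lambda_i^2-\lambda_j^2)P_{ij}^2$. By \eqref{eq:H} it is almost surely negative, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a unit vector $w$, let $Z_w=\max_X\sum_iw_i\A(x_i)$, so that $\max\sqrt f=\max_wZ_w$. Put $m=b\sqrt{np/d}$. By Lemma \ref{lem:lip}, we may compare $m\sum w_i\A(x_i)$ with $m\sqrt d\,\langle G\,\mathrm{diag}(w),X\rangle$. Lemmas \ref{lem:comp} and \ref{lem:weights} give $\EE e^{mZ_w-m^2/2}\le e^{np\Omega_{n,p}(b)}$. Hence $\EE Z_w\le m/2+np\,\Omega_{n,p}(b)/m$.

Each $Z_w$ is $1$-Lipschitz in $\A$. Gaussian concentration on a $1/n$-net of at most $(3n)^p$ vectors $w$ proves the inequality. The second claim follows by concentration of $\max\sqrt f$. For $p=n$, view $\A$ as a subtensor of a Gaussian tensor of dimension $n+1$.
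\end{proof}

\subsection{Some lemmas}

From now on $p/n\to\alpha>0$ and $b\ge\max(1/2,C\sqrt\alpha)$ for a large absolute constant $C$. Let $s>1$ solve $s-1/s=b$. All constants in this subsection are absolute.

For $1\le l\le p$, let $\PP_b$ be the law of a standard Gaussian $n\times l$ matrix $G=\sqrt n\,UL$ tilted by $e^{b\sqrt n\|G\|_*}$. Under $\PP_b$, the matrix $U$ is uniform and independent of $L$, and $L$ has density proportional to $J(L)e^{-n\|L-bI\|^2/2}$. This density is strongly log-concave, so Lipschitz functions of $L$ concentrate as for Gaussian variables of variance $1/n$ \cite{Ledoux}. In particular $-1\le\Omega_{n,l}''\le0$. Thus $\Omega_\alpha$ is concave and differentiable, and $\Omega_{n,p}'\to\Omega_\alpha'$. By invariance, $\EE_bL=s_lI$ with $s_l=b+\Omega'_{n,l}(b)$.

\begin{lemma}\label{lem:tilt}
Uniformly in $l\le p$, with $\PP_b$-probability $1-o(1)$,
\begin{equation}\label{eq:typ}
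\|L-sI\|_2\le C_1\sqrt\alpha,\qquad
\max_i\big(|L_{ii}-s_l|+|H(L)_{ii}/n-(s_l-b)|\big)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $s_l\ge b$, since $J$ increases in the direction $I$. Concentration of $u^\T Lu$ and a net give $\|L-s_lI\|_2\le C\sqrt\alpha$ and $\max_i|L_{ii}-s_l|=o(1)$. Thus $L\succeq bI/2$.

Given the other entries, $L_{ii}$ has a density $e^{-W}$ with $W'=n(L_{ii}-b)-H(L)_{ii}$ and $W''\ge n$. So $L_{ii}$ is within $n^{-1/4}$ of the mode, except with probability $e^{-c\sqrt n}$. Between the two points $W''\le Cn$, and therefore $W'=o(n)$.

Finally, \eqref{eq:H} gives $H(L)_{ii}/n=1/s_l+O(\sqrt\alpha)$. Hence $s_l-1/s_l=b+O(\sqrt\alpha)$, and $s_l=s+O(\sqrt\alpha)$.
\end{proof}

\begin{lemma}\label{lem:slope}
Put $\omega=\frac14\log\frac{1+s^2}2$. Then $\Omega_\alpha(b)=\Omega_0(b)-\alpha\omega+O(\alpha^{3/2})$. Moreover, uniformly in $l\le p$,
\begin{equation}\label{eq:slope}
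nl\,\Omega_{n,l}(b)\le nl\,\Omega_\alpha(b)+l(p-l)(\omega+C\sqrt\alpha)+o(n^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be a centered random variable with $|y|\le C$, let $y'$ be an independent copy, and let $|\bar s-s|\le C\sqrt\alpha$. Let $\nu_t$ be the law of $\bar s+\sqrt t\,y$, for $t\le\alpha$. Taylor expansion gives
\begin{gather*}
c_t+F_t(\nu_t;b)=\tfrac12+\log\bar s-\tfrac12(\bar s-b)^2+t\,\Psi(y)+\mathrm{rem}(t),\\
\Psi(y)=\tfrac12\EE\log|y-y'|-\tfrac12(1+\bar s^{-2})\EE y^2-\tfrac12\log(\bar s/2)+\tfrac38,
\end{gather*}
with $\mathrm{rem}(0)=0$ and $|\mathrm{rem}'(t)|\le C\sqrt t$. The semicircle law of variance $1/(2+2\bar s^{-2})$ maximizes $\Psi$ \cite{HP}, with value $-\frac14\log\frac{1+\bar s^2}2=-\omega+O(\sqrt\alpha)$.

For $0<\alpha'\le\alpha$, a limit point of the spectral law of $L$ maximizes $F_{\alpha'}$. By Lemma \ref{lem:tilt}, it has the form $\nu_{\alpha'}$. Taking $\alpha'=\alpha$ gives the upper estimate in the first claim, and the semicircle law with $\bar s=s$ gives the lower one.

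For general $\alpha'$, optimality and comparison with the semicircle law give $\Psi(y)\ge-\omega-C\sqrt\alpha$. Using $\nu_\alpha$ as a test measure, we get $\Omega_\alpha\ge\Omega_{\alpha'}-(\alpha-\alpha')(\omega+C\sqrt\alpha)$. This proves \eqref{eq:slope} along subsequences with $l/n\to\alpha'>0$. If $l=o(n)$, all its terms are $o(n^2)$.
\end{proof}

The next lemma measures the cost of keeping $l$ columns away from $k$ given directions. For $Y\in\St(l,n)$,
\begin{equation}\label{eq:deficit}
b\sqrt n\,\langle G,Y\rangle=b\sqrt n\,\|G\|_*-n\,\mathcal D(Y),\qquad\mathcal D(Y)=\tfrac b2\tr\big((Y-U)L(Y-U)^\T\big).
\end{equation}
Let $\varrho$ be the Frobenius distance from $L$ to the set $\{\|L-sI\|_2\le C_1\sqrt\alpha\}$. It is $1$-Lipschitz with median zero, so $\EE_be^{n\varrho^2/4}\le C$.

\begin{lemma}\label{lem:cost}
Let $K>0$ and $0<\vartheta\le1/4$. Assume that $\sqrt\alpha\le c\vartheta s$, $\alpha\log(1+K)\le c\vartheta^2s^2$ and $0<\eta\le c\vartheta^2$. Let $|S|=k\le p$, and let $\phi\ge0$ be a function on $\St(l,n)$ such that $\sqrt\phi$ is $\sqrt\eta$-Lipschitz. Define $K'$ by $1/K'=1/K+1/((1-2\vartheta)bs)$. Then
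\begin{multline*}
\log\EE_b\exp\Big(n\max_Y\big[\phi(Y)+\eta(\|Y-U\|^2+\varrho^2)-\mathcal D(Y)-\tfrac K2\|P_SY\|^2\big]\Big)\\
\le-(1-\vartheta)\frac{kl}2\log\Big(1+\frac{K'}{(1+2\sqrt\alpha)^2}\Big)+4n\,\EE\phi(U)+o(n^2).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $L$ for $[(1-\vartheta)s,\infty)$. Its corank $j$ is at most $4\varrho^2/(\vartheta s)^2$. We have $\phi(Y)\le2\phi(U)+2\eta\|Y-U\|^2$ and $\|Y-U\|^2\le\|(Y-U)\Pi\|^2+4j$. Also $\mathcal D(Y)\ge\frac12(1-\vartheta)bs\|(Y-U)\Pi\|^2$. Completing the square, we bound the maximum by
\[
2\phi(U)-\tfrac12K'\|P_SU\Pi\|^2+\eta\varrho^2+12\eta j .
\]
Given $L$, apply H\"older's inequality with exponents $1/\vartheta$ and $1/(1-\vartheta)$ to the first two terms. By concentration of $\sqrt\phi$ on the Stiefel manifold \cite{Ledoux}, the first factor is at most $\exp(4n\EE\phi(U)+O(n))$.

For the second, realize $U\Pi$ as the polar factor of a Gaussian $n\times(l-j)$ matrix $G_1$. The event $\|G_1\|_2\le(1+2\sqrt\alpha)\sqrt n$ is independent of this factor and has probability at least $1/2$. Since $\|P_SG_1\|\le\|G_1\|_2\|P_SU\Pi\|$, we get
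\[
\EE_U\, e^{-nK'\|P_SU\Pi\|^2/2}\le2\big(1+K'(1+2\sqrt\alpha)^{-2}\big)^{-k(l-j)/2}.
\]
By the assumptions, the terms containing $j$ or $\varrho$ contribute at most $n\varrho^2/4$ to the exponent. Averaging over $L$ completes the proof.
\end{proof}

\section{Stationary points and the lower bound}

\subsection{The conditioned tensor}

Let $b$ be a minimizer in \eqref{eq:E}, and put $E=E_d(\alpha)$, $\mu=b/\sqrt d$ and $h=\Omega_\alpha'(b)$. The first-order condition gives
\begin{equation}\label{eq:foc}
\Omega_\alpha(b)=\mu^2/2+bh,\qquad E=\mu+\sqrt d\,h,\qquad\mu E=\mu^2/2+\Omega_\alpha(b).
\end{equation}
We distinguish two cases.

\paragraph{Case 1: $d$ is large and $0<\alpha\le1$.}
Constants are absolute in this case. Lemma \ref{lem:slope} gives $\Omega_\alpha(b)=(1-\alpha/2)\log b+O(1)$ for large $b$. Since $\Omega_\alpha(b)/b$ is nonincreasing, a minimizer exists and has $\log b=\frac12\log d+O(\log\log d)$. By \eqref{eq:H} and \eqref{eq:typ}, $0\le h\le2/b$. Hence
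\begin{equation}\label{eq:large}
\mu^2=(1-\alpha/2)\log d+O(\log\log d),\qquad E=\mu+O(1/\mu).
\end{equation}

\paragraph{Case 2: $d\ge3$ is fixed and $\alpha>0$ is small.}
Constants may now depend on $d$. We have $\Omega_0(b)=\frac12+\log s-\frac1{2s^2}$. At $\alpha=0$, the first-order condition for $z=s^2-1$ is
\begin{equation}\label{eq:z}
(1+z)\log(1+z)=z+z^2/d .
\end{equation}
It has a unique positive solution \cite[Proposition 3]{ChenSen}, which we denote by $z$ from now on. The inequality $\log(1+z)>2z/(2+z)$ shows that $1+z>d-1$. Put
\[
\chi=\frac1{\sqrt{d(1+z)}},\qquad\mu_0=z\chi,\qquad E_0=\mu_0+d\chi,\qquad\kappa=d(d-1).
\]
Then
\begin{equation}\label{eq:small}
dE_0=1/\chi+\kappa\chi,\qquad\kappa\chi^2<1,\qquad\mu_0E_0=\log(1+z).
\end{equation}
As $\alpha\to0$, the concave functions $\Omega_\alpha$ tend to $\Omega_0$, by the test measures in Lemma \ref{lem:slope}. So $s^2\to1+z$, $bs\to z$, $hs\to1$, $\mu\to\mu_0$ and $E\to E_0=E_d(0)$. In particular $b>1/2$ for small $\alpha$.

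\medskip
Call a $p\times p$ matrix $L$ \emph{typical} if it satisfies \eqref{eq:typ} and, in Case 2, also
\begin{equation}\label{eq:cut}
\sum_{i\notin S,\,j\in S}L_{ij}^2\le\Big(\frac1{2+2s^{-2}}+C\sqrt\alpha\Big)\frac{|S|(p-|S|)}n+o(p)\quad\text{for all }S.
\end{equation}
This has $\PP_b$-probability $1-o(1)$. Indeed, the negative log-density has Hessian at least $n+(n-p)\|L\|_2^{-2}$, so the Brascamp--Lieb variance inequality \cite{BL} gives \eqref{eq:cut} in expectation. The square root of its left side is $1$-Lipschitz, which allows a union bound over $S$.

The gradient $\nabla g(X_0)$ consists of the entries $d\A_{ij\dots j}$, $j\le p$, and these are independent. For typical $L$, condition on
\[
\nabla g(X_0)=\sqrt{dn}\,X_0(L+aI),\qquad a=(d-1)h .
\]
Then $\A=\sqrt n(\M+\Z)$, where $\sqrt n\Z$ is a standard Gaussian tensor with those entries set to zero, and
\begin{equation}\label{eq:M}
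\M(u)=\sum_{j\le p}\big(E_ju_j^d+\sqrt d\,u_j^{d-1}(L^\circ u)_j\big),\qquad E_j=\frac{L_{jj}+a}{\sqrt d}=E+o(1).
\end{equation}
Here $L^\circ$ is the off-diagonal part of $L$, padded with zeros, and $\|L^\circ\|_2\le C\sqrt\alpha$. As $\sqrt n\Z$ is an orthogonal projection of a standard Gaussian tensor, its variances and expected suprema are at most the unconditioned ones.

The following proposition is proved in Sections 5 and 6.

\begin{proposition}\label{prop:iso}
In both cases there are $r,c>0$, independent of $n$, such that the conditioned tensor has the following properties with probability $1-o(1)$, uniformly in typical $L$.

(i) $g(Y)<g(X_0)$ whenever $0<\max_i\|y_i-e_i\|\le r$.

(ii) The columns of every $Y\in\St(p,n)$ can be split into $k$ columns, each within $r/3$ of some $\pm e_j$ with $j\le p$, a set $F$ of $l$ columns, and $l'$ other columns, so that
\[
g(Y)/\sqrt n\le Ep-c\Big(\frac{kl}n+l'\Big)-\sum_{i\in F}|\M(y_i)|+o(p).
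\]
\end{proposition}

\subsection{The Hessian determinant}

Write the Riemannian Hessian of $g$ at $X_0$ as $-\sqrt{dn}\,Q$.

\begin{lemma}\label{lem:det}
In both cases, with probability $1-o(1)$ uniformly in typical $L$, we have $Q\succ0$ and
\[
\det Q\ge J(L)\exp\big(np(d-1)h^2/2-o(n^2)\big).
\]
\end{lemma}

\begin{proof}
We have $Q(V)=D_L(V)+(a+o(1))\|V\|^2-\sum_i\Gamma_i[v_i,v_i]$, where $\Gamma_i=d^{-1/2}\nabla^2\Z(e_i)$ on $e_i^\perp$. The $o(1)$ term comes from $\M$ when $d=3$; here we add to typicality the condition $\max_{i\ne j}|L_{ij}|=o(1)$, which follows from concentration. Each $\Gamma_i$ is a GOE matrix with off-diagonal variance $(d-1)/n$, with some diagonal entries removed if $d=3$. So all of them obey the semicircle law and have norm $2\sqrt{d-1}+o(1)$, with probability $1-o(1)$.

Put $\lambda=s-C_1\sqrt\alpha$. On this event $Q$ dominates the restriction of $\bigoplus_i(\lambda+a-o(1)-\Gamma_i)$ to the tangent space, and this direct sum is uniformly positive definite. Consequently, a tangent vector $V\sim N(0,(nQ)^{-1})$ lies with probability at least $1/2$ in
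\[
\mathcal K=\big\{\max_i\|v_i\|^2\le x_+,\ \|V\|_2\le C,\ \max_{i,j}|V_{ij}|\le n^{-1/4}\big\}.
\]
In Case 1 we take $x_+=3/b$. In Case 2 the semicircle law allows $x_+-h\to0$ as $\alpha\to0$, because its Stieltjes transform at $s+(d-1)/s$ is $1/s$. In both cases we may assume $x_+\ge h$, and
\begin{equation}\label{eq:stab}
(d-1)\big(1+\lambda(x_+-h)\big)\le\lambda^2 .
\end{equation}

Now let $V\sim N(0,(nD_L)^{-1})$. On the same event,
\[
(J(L)/\det Q)^{1/2}\le2\,\EE_V1_{\mathcal K}\,e^{-n(Q(V)-D_L(V))/2}.
\]
For $V\in\mathcal K$, the variance of $\sum\Gamma_i[v_i,v_i]$ is at most $\frac2n(d-1)\sum\|v_i\|^4+o(1)$. Indeed, the cross terms are constant multiples of $V_{ij}V_{ji}\langle v_i,v_j\rangle/n$ for $d=3$ and of $V_{ij}^2V_{ji}^2/n$ for $d=4$, and they vanish for $d\ge5$. Averaging the right side over $\Z$ therefore gives at most
\begin{equation}\label{eq:boson}
e^{-np(d-1)h^2/4+o(n^2)}\ \EE_V1_{\mathcal K}\exp\Big(\frac{n(d-1)}4\sum_i(\|v_i\|^2-h)^2\Big).
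\end{equation}

Round the numbers $\|v_i\|^2$ down to multiples $x_i$ of $1/n$. There are $e^{o(n^2)}$ profiles $x$. By \eqref{eq:typ}, $\EE\|v_i\|^2=H(L)_{ii}/n=h+o(1)$, and the covariance of $V$ is at most $1/(n\lambda)$. Put $t_i=n(d-1)(x_i-h)/2$ and $\theta=(d-1)(x_+-h)/\lambda$. The Gaussian determinant formula gives
\[
\log\EE\exp\sum_it_i\big(\|v_i\|^2-\EE\|v_i\|^2\big)\le\frac{\sum_it_i^2}{n\lambda^2(1-\theta)} .
\]
By \eqref{eq:stab} and Markov's inequality, a profile has probability at most $\exp(-\frac14n(d-1)\sum(x_i-h)^2+o(n^2))$. So the expectation in \eqref{eq:boson} is at most $e^{o(n^2)}$. Markov's inequality for $\Z$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Assume Case 1 or Case 2. Suppose that $\EE\max g\le(E-\delta)p\sqrt n$ along a subsequence, for some $\delta>0$. Let $\mathcal C$ be the set of $X$ with $g(X)\ge(E-\delta_n)p\sqrt n$ that strictly maximize $g$ on $\{Y:\max_i\|y_i-x_i\|\le r\}$. Here $\delta_n\to0$ slowly.

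\textbf{Step 1.} In the conditioned model, $X_0\in\mathcal C$ and $|\mathcal C|\le e^{o(n^2)}$ with probability $1-o(1)$.

The first claim is Proposition \ref{prop:iso}(i). By (ii), every $Y\in\mathcal C$ has $l'=o(p)$, $kl=o(p^2)$ and $\sum_F|\M(y_i)|=o(p)$. If $k=o(p)$, then $g(Y)/\sqrt n=\sum_i\Z(y_i)+o(p)$. By concentration this is at most $(E-\delta)p+o(p)$, which is impossible. So all but $o(p)$ columns of $Y$ are within $r/3$ of vectors $\pm e_j$.

Record these vectors, and record the other columns to precision $r/3$. There are $e^{o(n^2)}$ records. Each one fits at most one point of $\mathcal C$, by strict maximality.

\textbf{Step 2.} For the unconditioned tensor, count the nondegenerate stationary points $X\in\mathcal C$, on the event that $|\mathcal C|$ obeys the bound of Step 1. Call this number $N$. Since $\max g$ is $\sqrt p$-Lipschitz in $\A$,
\[
\EE N\le e^{o(n^2)}\,\PP(\mathcal C\ne\emptyset)\le e^{-\delta^2np/2+o(n^2)} .
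\]

\textbf{Step 3.} The Riemannian gradient at $X_0$ is $N(0,dI)$. It is independent of the symmetric part of $d^{-1/2}X_0^\T\nabla g(X_0)$, whose density $\gamma_d$ differs from $\gamma$ only by having diagonal variance $d$. The Kac--Rice formula \cite{AT}, orthogonal invariance and \eqref{eq:polar} give
\[
\EE N\ge\EE_0\Big[1_{L\text{ typical}}\,\frac{\gamma_d(\sqrt n(L+aI))}{\gamma(\sqrt nL)}\,\frac{\EE_\Z[\det Q;\ X_0\text{ is counted},\ Q\succ0]}{J(L)}\Big],
\]
where $\EE_0$ refers to the untilted law $\PP_0$. For typical $L$, up to factors $e^{o(n^2)}$,
\[
\frac{\gamma_d(\sqrt n(L+aI))}{\gamma(\sqrt nL)}=e^{np((b+h)^2-E^2)/2},\qquad
\frac{d\PP_0}{d\PP_b}=e^{np(\Omega_\alpha(b)-b^2/2-bh)} .
\]
By Step 1 and Lemma \ref{lem:det},
\[
\liminf\frac{\log\EE N}{np}\ge\Omega_\alpha(b)+\frac{dh^2-E^2}2 .
\]
The right side is zero by \eqref{eq:foc}, which contradicts Step 2.

\textbf{Step 4.} We have shown that $\liminf\EE\max g/(p\sqrt n)\ge E$. Discarding the worst columns shows that $\max g/p$ is nonincreasing in $p$. Since $E_d(\alpha)\to E_d(0)$, the bound extends to $\alpha=0$.

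Both limits now follow from $g^2\le pf$, Theorem \ref{thm:upper} and concentration. Expanding the square gives the last claim of the theorem. \qed

\section{Proof of Proposition \ref{prop:iso} for high orders}

We are in Case 1, so $E$ and $\mu$ are of order $\sqrt{\log d}$. Put $\rho^2=20(\log d)/d$ and $r=1/(2\sqrt d)$. A unit vector is \emph{near} if it is within $\rho$ of some $\pm e_j$, $j\le p$, and \emph{far} otherwise.

\textbf{Step 1: single columns.}
For a unit vector $u$, we have $|(L^\circ u)_j|\le C(1-u_j^2)^{1/2}$. Hence
\begin{equation}\label{eq:lin}
\sqrt d\,|u_j^{d-1}(L^\circ u)_j|\le C|u_j|^{d/2}.
\end{equation}
If $u$ is far, then $|u_j|^{d/2-4}\le d^{-4}$ for $j\le p$, and so $|\M(u)|\le d^{-3}\sum_{j\le p}u_j^4$.

Let $u=e_j+\delta$ be a unit vector with $\|\delta\|\le\rho$, and put $\tau=\min(d\|\delta\|^2,1)$. We claim that, with probability $1-o(1)$, for all such $j$ and $u$,
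\begin{equation}\label{eq:well}
(\M+\Z)(u)\le E_j-E\tau/4+1_{\tau<1}\sqrt d\,(L^\circ\delta)_j .
\end{equation}
First, $u_j^d\le1-\tau/3$. By \eqref{eq:M} and \eqref{eq:lin}, the other terms of $\M$ differ from the displayed linear term by at most $C\tau$.

If $\tau<1$, expand $\Z(u)$ in the component of $u$ orthogonal to $e_j$. The terms of degree $0$ and $1$ vanish. The term of degree $i$ is at most $C(i\binom di)^{1/2}\|\delta\|^i$, by the Sudakov--Fernique inequality and concentration. So $|\Z(u)|\le C\tau$. On the whole cap, Dudley's bound for the metric $\min(\sqrt d\,\|u-u'\|,2)$ gives $|\Z|\le C\sqrt{\log\log d}$. These estimates fail with exponentially small probability, and they prove \eqref{eq:well}.

For odd $d$ and $u$ within $\rho$ of $-e_j$, they also give \eqref{eq:well} with $\tau=1$.

\textbf{Step 2: the near columns.}
Two orthogonal vectors cannot be near the same $\pm e_j$. Permute the columns of $Y$, and change signs if $d$ is even, so that the near columns are $y_j$, $j\in S$, and \eqref{eq:well} applies to $y_j=e_j+\delta_j$ with some $\tau_j$. Let $F$ index the $l$ far columns. Put $S_0=\{j\in S:\tau_j<1\}$ and $T=\sum_S\tau_j$. Orthogonality gives
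\begin{equation}\label{eq:orth}
\langle e_i,\delta_j\rangle+\langle e_j,\delta_i\rangle=-\langle\delta_i,\delta_j\rangle\qquad(i\ne j).
\end{equation}
The linear terms in \eqref{eq:well} add up to $\sqrt d\sum_{j\in S_0}\sum_{i\le p}L^\circ_{ij}\langle e_i,\delta_j\rangle$. The indices $i\in S_0$ contribute at most $CT$, by \eqref{eq:orth}. By Cauchy--Schwarz, those in $S\setminus S_0$ contribute at most $C(|S\setminus S_0|\,T)^{1/2}\le CT$. Those outside $S$ contribute at most $T+C\alpha\min(|S|,l)$. Therefore
\begin{equation}\label{eq:near}
\sum_{j\in S}(\M+\Z)(y_j)\le\sum_{j\in S}E_j-(E/4-C)T+C|S|l/n .
\end{equation}
Taking $l=0$ proves (i). Since $Y_F$ is orthogonal to the near columns, we also have $\|P_SY_F\|^2\le\rho^2T$.

\textbf{Step 3: the far columns.}
On $\St(l,n)$, put $\psi(Y)=d^{-3}\sum_{i,j}Y_{ji}^4$ and
\[
Z_S=\max_Y\Big[\sum_i\Z(y_i)+2\psi(Y)-\rho^{-2}\|P_SY\|^2\Big].
\]
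Compare $\mu n\sum\Z(y_i)$ with $b\sqrt n\langle G,Y\rangle$ by Lemmas \ref{lem:lip} and \ref{lem:comp}. Using \eqref{eq:deficit}, we obtain
\[
\EE e^{\mu nZ_S}\le e^{nl(\mu^2/2+\Omega_{n,l}(b))}\,\EE_b\exp\Big(n\max_Y\big[2\mu\psi(Y)-\mathcal D(Y)-\mu\rho^{-2}\|P_SY\|^2\big]\Big).
\]
Lemma \ref{lem:cost} applies with $\vartheta=1/4$, $K=2\mu\rho^{-2}$, $\phi=2\mu\psi$ and $\eta=8\mu d^{-3}$. Here $\EE\phi(U)=O(1)$. Up to errors $O(\log\log d)$, we have $\log K'=\log d$ and $\omega=\frac14\log d$. By \eqref{eq:slope} and \eqref{eq:foc},
\[
\log\EE e^{\mu nZ_S}\le\mu nlE-|S|l\big(\tfrac38\log d-\tfrac14\log d-C\log\log d\big)+o(n^2).
\]
A union bound over $S$ gives $Z_S\le lE-c\sqrt{\log d}\,|S|l/n+o(p)$ for all $S$, with probability $1-o(1)$.

The far columns contribute at most $Z_S+T-\psi(Y_F)$. Adding \eqref{eq:near}, we get for large $d$
\[
g(Y)/\sqrt n\le Ep-T-|S|l/n-\psi(Y_F)+o(p).
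\]
A near column that is not within $r/3$ of $\pm e_j$ has $\tau_j\ge1/36$. We count these as the $l'$ other columns, and (ii) follows. \qed

\section{Proof of Proposition \ref{prop:iso} for small relative rank}

We are in Case 2. We choose $\vartheta$ small, then $\eps$ small in terms of $\vartheta$, and then $\alpha_d$ small in terms of $\eps$. Put $r=3\eps$. A unit vector $u$ is \emph{shared} if it is within $\eps$ of some $e_j$ with $j\le p$, or of $-e_j$ when $d$ is even. It is \emph{fresh} if $\sum_{j\le p}u_j^2\le\eps^2$.

\subsection{Single columns}

We use the ground state formula of Chen and Sen \cite[Theorem 1]{ChenSen} in the following rescaled form. Suppose that a centered Gaussian field on $\{v\in\RR^N:\|v\|^2=\delta\}$ has covariance $\zeta(\langle v,v'\rangle)$, where $\zeta$ is a polynomial with nonnegative coefficients. Its expected maximum, divided by $\sqrt N$, tends to
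\begin{equation}\label{eq:CS}
\inf_\varphi\frac12\Big[\zeta'(0)\varphi(0)+\int_0^\delta\Big(\zeta''\varphi+\frac1\varphi\Big)\Big],
\end{equation}
where $\varphi$ ranges over positive, nonincreasing, concave functions.

\begin{lemma}\label{lem:single}
There is $c_\eps>0$ such that, for small $\alpha$ and with probability $1-o(1)$, every unit vector $u$ that is neither shared nor fresh has $(\M+\Z)(u)\le E_0-c_\eps$.
\end{lemma}

\begin{proof}
Let $\varphi_*(t)=\chi+\mu_0(1-t)$. Then $1/\varphi_*(0)=d\chi$, and by \eqref{eq:small} we have $\int_0^11/\varphi_*=\int_0^1\kappa t^{d-2}\varphi_*=E_0$. The function
\[
\beta(t)=\int_0^t\frac1{\varphi_*}-d\chi t-\mu_0t^d
\]
vanishes together with $\beta'$ at $0$ and at $1$. Its second derivative $\mu_0(\varphi_*^{-2}-\kappa t^{d-2})$ is positive at both ends. It changes sign at most twice, because $t^{d-2}\varphi_*^2$ is log-concave. Hence $\beta>0$ on $(0,1)$.

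Fix $u_1,\dots,u_p$, and put $q=\sum_{j\le p}u_j^2$, $\sigma=\sum_{j\le p}u_j^d$ and $w=\sum_{j\le p}u_j^{2d-2}$. In the remaining coordinates, $\sqrt n\Z$ has $\zeta(t)=(q+t)^d-dwt$, up to a constant, and $\delta=1-q$. Let
\[
t_0=\max\Big(q,\big(\textstyle\sum_{j\le p}|u_j|^d\big)^{1/d}\Big),\qquad\varphi_0=\varphi_*(t_0),
\]
and use $\varphi(t)=\varphi_*(\max(q+t,t_0))$ in \eqref{eq:CS}. The resulting bound, plus $E_0\sigma$, equals
\[
E_0+E_0\sigma-\mu_0t_0^d-\frac{\beta(t_0)}2-\frac12\Big[dw\varphi_0+d\chi t_0-\frac{t_0-q}{\varphi_0}\Big].
\]
Since $t_0^2\le q$, the bracket is at least $d(w\varphi_0+\chi^2q/\varphi_0)\ge2d\chi\sqrt{wq}\ge2d\chi\sigma$. So the expression is at most
\[
E_0-\mu_0(t_0^d-\sigma)-\beta(t_0)/2 .
\]
For the vectors in the lemma, $t_0\ge\eps^2$ and $\sigma\le\min(t_0^d,1-\eps^2/2)$. Hence this is at most $E_0-2c_\eps$.

It remains to make the bound uniform. The convergence in \eqref{eq:CS} is uniform in $(q,w)$, by continuity. The field $\Z$ is $C$-Lipschitz with high probability. Concentration on a net of the ball of $\RR^p$ then costs an error that tends to zero with $\alpha$. By \eqref{eq:M}, so does $\M(u)-E_0\sigma$.
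\end{proof}

For a unit vector $e_j+\delta$ with $\|\delta\|\le3\eps$, Taylor expansion gives, with probability $1-o(1)$,
\begin{equation}\label{eq:core}
\M(e_j+\delta)\le E_j-(dE/2-C\eps)\|\delta\|^2+\sqrt d\,(L^\circ\delta)_j,\qquad
\Z(e_j+\delta)\le(\sqrt\kappa+C\eps)\|\delta\|^2 .
\end{equation}
For the second bound, $\Z$ and $\nabla\Z$ vanish at $e_j$, its Hessian there has norm $2\sqrt\kappa+o(1)$, and its third derivatives are bounded. By \eqref{eq:orth}, the linear terms of all $p$ columns add up to at most $C\sqrt\alpha\sum\|\delta_j\|^2$. Since $dE_0>2\sqrt\kappa$ by \eqref{eq:small}, this proves Proposition \ref{prop:iso}(i).

\subsection{Proof of part (ii)}

Arrange the $k$ shared columns as $y_j=e_j+\delta_j$, $j\in S$. Let $F$ index the $l$ fresh columns, and let $l'=p-k-l$. We bound
\[
W(Y)=\sum_{i\in S\cup F}(\M+\Z)(y_i).
\]
Put $\Delta=[\delta_j]_{j\in S}$, $\Theta=\|\Delta\|^2$ and $R=(\langle e_j,y_i\rangle)_{j\in S,\,i\in F}$. Then $\|R\|=\|P_SY_F\|$, and orthogonality gives
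\begin{equation}\label{eq:split}
\Delta=\Delta_1-Y_FR^\T,\qquad Y_F^\T\Delta_1=0,\qquad\|\Delta_1\|^2=\Theta-\|R\|^2 .
\end{equation}

\textbf{Step 1: the mean.}
Let $B$ be the $n\times k$ matrix with entries $\sqrt d\,L^\circ_{ij}$ for $i\notin S$, $j\in S$, and zero elsewhere. Put $\pi(x)=x^2\min(|x|,\eps)$ and
\[
\psi(Y_F)=C\sum_{j\le p,\,i\in F}\big(\pi(Y_{ji})+\pi((L^\circ Y)_{ji})\big).
\]
By Young's inequality, $\sum_F|\M(y_i)|\le\psi(Y_F)$. On $\St(l,n)$, the function $\sqrt\psi$ is $C\sqrt\eps$-Lipschitz and $\EE\psi(U)=o(p)$. From \eqref{eq:core} and \eqref{eq:orth},
\begin{equation}\label{eq:mean}
\sum_{i\in S\cup F}\M(y_i)\le kE-(dE/2-C\eps)\Theta+\langle B,\Delta\rangle+\psi(Y_F)+o(p).
\end{equation}

\textbf{Step 2: comparison with a linear field.}
Group the matrices $[Y_S,Y_F]$ into classes. A class specifies $S$, $F$, and those entries $Y_{ji}$, $j\in S$, that exceed $n^{-1/4}$ in modulus, rounded to precision $1/n$. There are $e^{o(n^2)}$ classes. Fix one, and let $[C_S,C_F]=(Y_{ji}^{d-1})_{j\in S,\,i\in S\cup F}$ for a representative. This Schur power is a contraction. Within the class it varies by $O(n^{-1/4}\sqrt p)$ in Frobenius norm, and so does the vector $(\sum_iY_{ji}^d)_{j\in S}$. Also $\Theta$ varies by $o(p)$.

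For $j\in S$, the tensors $e_j^{\otimes d}$ and $\sqrt d\,\Sym(e_j^{\otimes(d-1)}\otimes e_m)$, $m\ne j$, are orthonormal, and $\Z$ has no component along them. The coordinates of $\sum_iy_i^{\otimes d}$ along them are $\sum_iY_{ji}^d$ and $\sqrt d\sum_iY_{ji}^{d-1}Y_{mi}$. We subtract these from the bound of Lemma \ref{lem:lip}. For $\xi(Y)=\sqrt n\sum_{S\cup F}\Z(y_i)$ and two members of the class with difference $[V_S,V_F]$, this gives
\begin{align*}
\tfrac1d\Var(\xi(Y)-\xi(Y'))&\le\|V_S\|^2+\|V_F\|^2-\|V_SC_S^\T+V_FC_F^\T\|^2+O(pn^{-1/4})\\
&\le\|V_S\Sigma^{1/2}\|^2+\|V_F-V_S\Xi\|^2+O(pn^{-1/4}),
\end{align*}
where $\Sigma=I-C_S^\T C_S$ and $\Xi=C_S^\T C_F$. Since $Y_{jj}=1-\|\delta_j\|^2/2$, and the other entries of row $j$ and of column $j$ have squared sum at most $\|\delta_j\|^2$, we have
\[
\|\Sigma\|_2\le C\eps^2,\qquad\tr\Sigma\le(d-1)\Theta+o(p),\qquad\|\Xi\|^2\le\eps^2\Theta+o(p).
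\]
The same subtraction gives
\[
\Var\xi(Y)\le l+\sum_{j\in S}\Big(1-dY_{jj}^{2d-2}+(d-1)\big(\textstyle\sum_iY_{ji}^d\big)^2\Big)\le l+C\eps\Theta .
\]

Let $G$ and $G'$ be independent standard Gaussian matrices of sizes $n\times l$ and $n\times k$. We compare $\mu\sqrt n\,\xi$ with
\[
b\sqrt n\,\big(\langle G,Y_F-\Delta\Xi\rangle+\langle G',\Delta\Sigma^{1/2}\rangle\big),
\]
using the last part of Lemma \ref{lem:comp} on a $1/n$-net of the class. The net has $e^{O(np\log n)}$ points, so the error factor is $e^{o(n^2)}$. Passing to the net changes $\max(W+\psi)$ by $o(p)$ on the event that $\Z$ is $C$-Lipschitz.

We have $\|\Delta\Xi\|_*\le\|\Delta\|\|\Xi\|\le\eps\Theta+o(p)$. Thus the new field has variance at least $b^2n(l-C\eps\Theta-o(p))$. Tilt $G$ as in \eqref{eq:deficit}; from here on $U$, $\mathcal D$ and $\varrho$ refer to this $G$. Since $\|\Delta\|_2\le2$, we have $n^{-1/2}|\langle G,\Delta\Xi\rangle|\le C\eps(\Theta+\varrho^2)+o(p)$. With $N=\sqrt{d/n}\,G'\Sigma^{1/2}$ and \eqref{eq:mean}, we obtain
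\begin{equation}\label{eq:master}
\EE\,e^{\mu n\max(W+\psi)}\le e^{\mu nkE+nl(\mu^2/2+\Omega_{n,l}(b))+o(n^2)}\ \EE_b\,\EE_{G'}\,e^{n\max\Phi},
\end{equation}
where the maxima are over the net and
\[
\Phi=\mu\big(\langle B+N,\Delta\rangle-(dE/2-C\eps)\Theta+2\psi(Y_F)\big)-\mathcal D(Y_F)+C\eps\varrho^2 .
\]

\textbf{Step 3: eliminating the shared columns.}
Given $G$, the function $n\max\Phi$ is Lipschitz in $G'$, with squared constant $C\eps^2n\Theta+o(n^2)$. After enlarging $C$, Gaussian concentration lets us replace it by its median in $G'$. It is therefore enough to bound it on the event, of probability $1-o(1)$, that
\[
\|N\|_2\le C\eps,\qquad\|N^\T U\|^2\le C\alpha\Theta+o(p),\qquad\|B+N\|^2\le\|B\|^2+\kappa\Theta+o(p).
\]
On this event, \eqref{eq:split} gives, for every $\chi'>0$,
\begin{align*}
\langle B+N,\Delta_1\rangle&\le\frac{\Theta-\|R\|^2}{2\chi'}+\frac{\chi'}2\big(\|B\|^2+\kappa\Theta\big)+o(p),\\
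|\langle B+N,Y_FR^\T\rangle|&\le\eps^{-1}\|B^\T Y_F\|^2+C\eps\big(\Theta+\|Y_F-U\|^2\big)+o(p).
\end{align*}
By \eqref{eq:small}, the function $1/x+\kappa x$ equals $dE_0$ at $x=\chi$ and has negative derivative there. So we can choose $\chi'=\chi+O(\eps)$ such that the total coefficient of $\Theta$ is nonpositive. Then
\[
\Phi\le\frac{\mu\chi'}2\|B\|^2+\phi(Y_F)+C\eps\big(\|Y_F-U\|^2+\varrho^2\big)-\mathcal D(Y_F)-\frac\mu{2\chi'}\|P_SY_F\|^2+o(p),
\]
where $\phi(Y)=\mu(2\psi(Y)+\eps^{-1}\|B^\T Y\|^2)$. Since $\|B\|_2\le C\sqrt\alpha$, the function $\sqrt\phi$ is $C\sqrt\eps$-Lipschitz, and $\EE\phi(U)\le\eps\|B\|^2+o(p)$.

\textbf{Step 4: the balance.}
Apply Lemma \ref{lem:cost} with $K=\mu/\chi'$ and $\eta=C\eps$, and use \eqref{eq:slope}, \eqref{eq:foc} and \eqref{eq:cut}. The logarithm of \eqref{eq:master} is at most
\[
\mu n(k+l)E+(A_1+A_2-A_3)\,kl+Cpl'+o(n^2).
\]
As $\vartheta$, $\eps$ and $\alpha$ tend to zero, the three coefficients behave as follows.
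\begin{itemize}
\item $A_1$ comes from \eqref{eq:slope} and tends to $\frac14\log(1+z/2)$.
\item $A_2$ comes from $\|B\|^2$ and tends to $\frac12\mu_0\chi d\cdot\frac{1+z}{2(2+z)}=\frac z{4(2+z)}$.
\item $A_3$ comes from Lemma \ref{lem:cost}. Both $K$ and $bs$ tend to $z$, so $A_3$ tends to $\frac12\log(1+z/2)$.
\end{itemize}
Thus $A_1+A_2-A_3$ tends to
\[
-\frac14\Big(\log\Big(1+\frac z2\Big)-\frac z{2+z}\Big)<0 .
\]
By Markov's inequality and a union bound over the classes, with probability $1-o(1)$ every $Y$ satisfies
\[
W(Y)+\psi(Y_F)\le(k+l)E-c\,kl/n+C\alpha l'+o(p).
\]
By Lemma \ref{lem:single}, the other columns contribute at most $l'(E_0-c_\eps)$. For small $\alpha$ we have $E_0-c_\eps+C\alpha\le E-c_\eps/2$. This proves (ii). \qed

\section{Examples}

\begin{example}
Fix $d\ge3$ and let $\alpha\to0$. Lemma \ref{lem:slope} and \eqref{eq:small} give
\[
E_d(\alpha)^2=E_0^2\Big(1-\frac\alpha2\cdot\frac{\log(1+z/2)}{\log(1+z)}+o(\alpha)\Big),
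\]
where $z$ solves \eqref{eq:z} and $E_0$ is the rank-one constant of \cite{ABC,ChenSen}. With rounded coefficients,
\[
E_3(\alpha)\approx1.657-0.259\,\alpha,\qquad E_4(\alpha)\approx1.794-0.307\,\alpha .
\]
For comparison, the sum of the rank-one optima in dimensions $n,n-1,\dots,n-p+1$, which is the value suggested by deflation, is asymptotic to $E_0^2(1-\alpha/2)np$. By Theorem \ref{thm:main}, the true optimum is strictly larger for small $\alpha>0$.
\end{example}

\begin{example}
Let $d\ge d_0$. By \eqref{eq:foc}, $E^2=2\Omega_\alpha(b)+dh^2$. With \eqref{eq:large} this gives, uniformly in $\alpha$,
\[
E_d(\alpha)^2=(1-\alpha/2)(\log d+\log\log d)+O(1).
\]
The number $(1-\alpha/2)np$ is asymptotic to $\dim\St(p,n)$, which is also the number of rotations in a sweep of JLROA \cite{LUC}. So the best orthogonal approximation captures $\log d+\log\log d+O(1)$ units of squared norm per rotation angle, at every rank.
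\end{example}

\end{document}
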